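# Policy Optimization of Mixed $\mathcal H_2/\mathcal H_\infty$ Control under Partial Observation: No Spurious Local Minima and a Sharp Order Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai, Watanabe, Tang and Zheng proved that every stationary point of the mixed $\mathcal H_2/\mathcal H_\infty$ cost is globally optimal under static state feedback, provided the disturbance covariance and the $\mathcal H_\infty$ weights are positive definite. We extend this theorem to arbitrary linear measurements and dynamic policies, assuming only a positive definite $\mathcal H_2$ control weight. Let the plant have $n$ states, of which $\ell$ independent combinations are measured without noise. At every policy order $q\ge n-\ell$, *every local minimizer, minimal or not, is optimal among policies of all orders*. So is every non-degenerate stationary point. The threshold $n-\ell$ is sharp. If the disturbance covariance and the $\mathcal H_2$ state weight are positive definite and there are no cross terms, we also prove that the optimum is attained at order $n-\ell$ for every feasible robustness level. The proofs combine a frequency-domain certificate with an invariant-subspace argument.

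## 1 Introduction

Mixed $\mathcal H_2/\mathcal H_\infty$ design asks for good nominal performance at a guaranteed level of robustness. In the formulation of [2,3], one minimizes a Riccati upper bound $J_{\rm mix}$ on the $\mathcal H_2$ cost over the policies whose $\mathcal H_\infty$ norm is below a level $\beta$. This problem is nonconvex in the policy parameters, so one wants to know where local search can stop.

Pai, Watanabe, Tang and Zheng [1, Theorem 3] settled this for static state feedback: stationary points are global minimizers. Their theorem requires the whole state to be measured exactly and excited directly. Under partial observation, policies need internal states, and suboptimal stationary points appear even without the $\mathcal H_\infty$ constraint [8]. For that unconstrained (LQG) problem, Zheng and Tang [12] recently excluded spurious local minima at full order, with nonsingular measurement noise.

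This paper proves one theorem that contains both results. It covers the two-channel mixed problem for every measurement structure and gives the exact order at which the guarantee begins.

### 1.1 Our contributions

1. **Global optimality.** For $q\ge n-\ell$, local minimizers and non-degenerate stationary points are globally optimal (Theorem 1). Moreover, every suboptimal policy is a limit of policies with the same closed-loop response and nonzero gradient. For state feedback, this gives [1, Theorem 3] with every definiteness assumption removed except the one on the $\mathcal H_2$ control weight (Corollary 1).

2. **A sharp order threshold.** At each order $1\le q<n-\ell$, a local minimizer can be worse than another policy of that order by an arbitrary factor (Proposition 1).

3. **Existence at every feasible level.** For the two-channel problem, [1, Theorem 4] provides a stationary point only for sufficiently large $\beta$. Under Assumption 2 below, we obtain an optimal policy for every feasible $\beta$, also under partial observation (Theorem 2).

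### 1.2 Related work

**Mixed $\mathcal H_2/\mathcal H_\infty$ control.** Bernstein and Haddad [2] derived coupled Riccati equations as necessary conditions. Yeh, Banda and Chang [5] showed that they are sufficient at full order and dual to the conditions developed in [4]. Our Lemma 2 is a transposed form of the worst-case interpretation in [4]. Khargonekar and Rotea [3] gave a convex suboptimal synthesis and a separation principle. Our existence proof follows their separation, with a reduced-order observer as in [6]. These works do not classify local minimizers.

**Policy optimization in control.** Single-channel state feedback was analyzed in [7], and the two-channel case in [1]. For discrete-time $\mathcal H_2$ state feedback, [13] shows that stationarity implies optimality without full excitation. For full-order LQG, minimal stationary points are optimal [8], as are stationary points that are non-degenerate for a convex lifting [9].

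**Frequency-domain certificates.** For LQG, a transfer matrix that vanishes exactly at optimal policies appears in [11,12], following [10]. The idea of testing it with a hidden controller mode is from [10,12]. Lemmas 4 and 7 carry these ideas to the mixed cost, which is not quadratic in the closed-loop response. The order $n-\ell$ requires a further step. With singular noise, even a minimal policy can have a state that duplicates a noise-free measurement, and then there is no hidden mode to use. Lemmas 6 and 8 resolve this by a dimension count and a positive-real argument.

### 1.3 Paper outline

Section 2 sets up the problem, and Section 3 develops the certificate. Section 4 states the main results. Section 5 proves Theorem 1, and Section 6 concludes. The remaining proofs are in the appendices.

**Notations.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. For transfer matrices, $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ are the $L_2$ inner product and norm on the imaginary axis, and $\mathbf G^\sim(s)=\mathbf G(-s)^\top$. We write $\mathcal{RH}_2$ for the stable, strictly proper, real rational matrices. Empty matrices are allowed.

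## 2 Preliminaries

### 2.1 Plant and policies

The plant is
$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+D_ww,\qquad z_i=C_ix+D_iu\quad(i\in\{2,\infty\}),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Put $W=B_wB_w^\top$, $Q_i=C_i^\top C_i$ and $R_i=D_i^\top D_i$. The number of independent noise-free measurements is
$$\ell:=\dim C^\top(\ker D_w^\top).$$
State feedback has $\ell=n$, and nonsingular measurement noise gives $\ell=0$. The following is our only standing assumption.

**Assumption 1.** $R_2\succ0$.

A policy of order $q\ge0$ is
$$\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=\mathsf K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad \mathsf K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix},\qquad \xi\in\mathbb R^q,\qquad D_KD_w=0.$$
The last condition is necessary for a finite $\mathcal H_2$ norm. These policies form a linear space $\mathcal P_q$. Define
$$\hat A=\operatorname{diag}(A,0),\quad \hat B=\operatorname{diag}(B,I_q),\quad \hat C=\operatorname{diag}(C,I_q),$$
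$$\hat B_w=\begin{bmatrix}B_w\\0\end{bmatrix},\quad \hat D_w=\begin{bmatrix}D_w\\0\end{bmatrix},\quad \hat C_i=[C_i\ \ 0],\quad \hat D_i=[D_i\ \ 0].$$
The closed loop from $w$ to $z_i$ is $\mathbf T_i=\mathcal C_i(sI-\mathcal A)^{-1}\mathcal B$, where
$$\mathcal A=\hat A+\hat B\mathsf K\hat C,\qquad \mathcal B=\hat B_w+\hat B\mathsf K\hat D_w,\qquad \mathcal C_i=\hat C_i+\hat D_i\mathsf K\hat C.$$

### 2.2 The mixed cost

Fix $\beta>0$. The feasible set at order $q$ is the open set
$$\mathcal K_{\beta,q}=\{\mathsf K\in\mathcal P_q:\ \mathcal A\text{ is Hurwitz},\ \|\mathbf T_\infty\|_{\mathcal H_\infty}<\beta\}.$$
Let $\operatorname{Ric}(X)=\mathcal AX+X\mathcal A^\top+\beta^{-2}X\mathcal C_\infty^\top\mathcal C_\infty X+\mathcal B\mathcal B^\top$.

**Lemma 1** (Bounded real lemma [14, Corollary 13.24]). *The following are equivalent.*

1. *$\mathsf K\in\mathcal K_{\beta,q}$.*
2. *$\operatorname{Ric}(X')\prec0$ for some $X'\succ0$.*
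3. *$\operatorname{Ric}(X)=0$ has a solution $X\succeq0$ for which $\mathcal A+\beta^{-2}X\mathcal C_\infty^\top\mathcal C_\infty$ is Hurwitz.*

*This stabilizing solution $X$ is unique.*

As in [1–3], the cost is
$$J_{\rm mix}(\mathsf K)=\operatorname{tr}(\mathcal C_2X\mathcal C_2^\top).$$
Write $L=\beta^{-2}X\mathcal C_\infty^\top$ and $\tilde{\mathcal A}=\mathcal A+L\mathcal C_\infty$. The Riccati equation then reads
$$\tilde{\mathcal A}X+X\mathcal A^\top+\mathcal B\mathcal B^\top=0.\tag{2}$$
The linearization of $\operatorname{Ric}$ at $X$ is the Lyapunov operator of $\tilde{\mathcal A}$, which is invertible. Hence $X$ depends analytically on the coefficients, including $\beta^{-2}$. We also use the standard characterization [3]
$$J_{\rm mix}(\mathsf K)=\inf\{\operatorname{tr}(\mathcal C_2X'\mathcal C_2^\top):X'\succ0,\ \operatorname{Ric}(X')\prec0\}.\tag{3}$$
It holds because every such $X'$ dominates $X$, and replacing $\mathcal B\mathcal B^\top$ by $\mathcal B\mathcal B^\top+\epsilon I$ produces such matrices converging to $X$.

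### 2.3 Problem statement

Let
$$J^*=\inf_{q\ge0}\ \inf_{\mathsf K\in\mathcal K_{\beta,q}}J_{\rm mix}(\mathsf K).$$
A feasible policy is *globally optimal* if its cost is $J^*$, so the comparison is with all orders. Stationarity and local minimality always refer to a fixed order. We ask at which orders these local properties imply global optimality, and when $J^*$ is attained.

## 3 Basic Landscape Properties

### 3.1 A variational formula

**Lemma 2.** *For every feasible policy,*
$$J_{\rm mix}(\mathsf K)=\max_{\mathbf V\in\mathcal{RH}_2}\ \|\mathbf T_2+\mathbf V\mathbf T_\infty\|_2^2-\beta^2\|\mathbf V\|_2^2 .\tag{4}$$
*The maximum is attained at $\mathbf V_{\mathsf K}=\mathcal C_2(sI-\tilde{\mathcal A})^{-1}L$, which satisfies*
$$(\mathcal C_2+\mathbf V_{\mathsf K}\mathcal C_\infty)(sI-\mathcal A)^{-1}=\mathcal C_2(sI-\tilde{\mathcal A})^{-1}.\tag{5}$$

**Proof.** Let $v(t)$ be the impulse response of $\mathbf V$, and solve $\dot Z=Z\mathcal A+v\mathcal C_\infty$ with $Z(0)=\mathcal C_2$. Then $Z\mathcal B$ is the impulse response of $\mathbf T_2+\mathbf V\mathbf T_\infty$. The Riccati equation gives
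$$\tfrac{d}{dt}\operatorname{tr}(ZXZ^\top)=-\|Z\mathcal B\|^2+\beta^2\|v\|^2-\beta^2\|v-ZL\|^2 .$$
Integrating shows that the expression in (4) equals $J_{\rm mix}(\mathsf K)-\beta^2\int_0^\infty\|v-ZL\|^2dt$. The choice $v=ZL$ gives $Z=\mathcal C_2e^{\tilde{\mathcal A}t}$, which proves the rest. ∎

Call two stabilizing policies *equivalent* if they have the same closed-loop transfer matrix $\mathbf T_u$ from $w$ to $u$. They then share $\mathbf T_2$ and $\mathbf T_\infty$. By (4), equivalent feasible policies have the same cost.

### 3.2 The gradient and an optimality certificate

For a feasible policy, let $\Gamma\succeq0$ solve
$$\tilde{\mathcal A}^\top\Gamma+\Gamma\tilde{\mathcal A}+\mathcal C_2^\top\mathcal C_2=0,\tag{6}$$
and define
$$\tilde B=\hat B+L\hat D_\infty,\qquad E=\hat D_2^\top\mathcal C_2+\tilde B^\top\Gamma,\qquad F=X\hat C^\top+\mathcal B\hat D_w^\top,$$
$$\mathbf H_{\mathsf K}(s)=E(sI-\tilde{\mathcal A})^{-1}F .$$
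Let $S=\begin{bmatrix}0\\I_q\end{bmatrix}\in\mathbb R^{(n+q)\times q}$. The last $q$ rows of $E$ are $S^\top\Gamma$. The linear functionals of $(x,\xi)$ that the policy knows exactly form the subspace
$$\mathcal M=\hat C^\top(\ker\hat D_w^\top)=C^\top(\ker D_w^\top)\times\mathbb R^q,\qquad\dim\mathcal M=\ell+q .$$

**Lemma 3.** *The derivative of $J_{\rm mix}$ in a direction $\Delta\in\mathcal P_q$ is $2\langle EF,\Delta\rangle$. In particular, a stationary policy satisfies*
$$EX\mathcal M=\{0\},\qquad S^\top\Gamma F=0.\tag{7}$$

**Proof.** Note that $\hat D_i\Delta\hat D_w=0$. Differentiating the Riccati equation therefore gives
$$\tilde{\mathcal A}\dot X+\dot X\tilde{\mathcal A}^\top+\tilde B\Delta F^\top+F\Delta^\top\tilde B^\top=0.$$
By (6), the derivative of the cost is
$$2\operatorname{tr}(\mathcal C_2^\top\hat D_2\Delta F^\top)+2\operatorname{tr}(\Gamma\tilde B\Delta F^\top)=2\langle EF,\Delta\rangle.$$
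A direction $g\nu^\top$ belongs to $\mathcal P_q$ if $\hat D_w^\top\nu=0$ or if $g\in\{0\}\times\mathbb R^q$. These two families give (7). ∎

The gradient sees only the first Markov parameter $EF$ of $\mathbf H_{\mathsf K}$. The whole transfer matrix certifies optimality.

**Lemma 4.** *If $\mathbf H_{\mathsf K}\equiv0$, then $\mathsf K$ is globally optimal, and every globally optimal policy is equivalent to $\mathsf K$.*

The proof is in Appendix A.

## 4 No Spurious Local Minima

### 4.1 Local optimality implies global optimality

**Definition 1.** Let $\mathsf K\in\mathcal K_{\beta,q}$.

- $\mathsf K$ is *persistently stationary* if it has a neighborhood in $\mathcal P_q$ in which every policy equivalent to $\mathsf K$ is stationary.
- $\mathsf K$ is *non-degenerate* if $(C_K,A_K)$ is observable and $S^\top r=0$ for all $r\in\mathcal M\cap\ker X$.

The last condition says that, in closed loop, no nonzero combination of controller states is a static linear function of the noise-free measurements. Every policy of order zero is non-degenerate.

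**Theorem 1.** *Suppose Assumption 1 holds, $q\ge n-\ell$, and $\mathsf K\in\mathcal K_{\beta,q}$. The following are equivalent.*

- *(a) $\mathsf K$ is globally optimal among feasible policies of all orders.*
- *(b) $\mathsf K$ is a local minimizer of $J_{\rm mix}$ on $\mathcal K_{\beta,q}$.*
- *(c) $\mathsf K$ is persistently stationary.*
- *(d) $\mathbf H_{\mathsf K}\equiv0$.*

*If $\mathsf K$ is non-degenerate, they are also equivalent to*

- *(e) $\nabla J_{\rm mix}(\mathsf K)=0$.*

*All globally optimal policies are equivalent to one another.*

The proof is in Section 5. Taking $y=x$ and $q=0$ gives the following.

**Corollary 1.** *Under static state feedback with $R_2\succ0$, every stationary gain is globally optimal, also among dynamic policies. If $W\succ0$, there is at most one stationary gain.*

**Proof.** Only uniqueness remains. Equivalent gains satisfy $(K-K')(sI-A-BK)^{-1}B_w=0$, so $K=K'$ when $B_w$ has full row rank. ∎

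Corollary 1 contains [1, Theorem 3], which also assumes $W,Q_\infty,R_\infty\succ0$, detectability and no cross terms. Taking instead $z_\infty=0$, $\ell=0$ and $q=n$ in Theorem 1 recovers [12, Theorem 3.2].

**Remark 1** (Non-degeneracy is needed in (e)). Let $\dot x=-x+w$, $y=w$, $z_2=z_\infty=x-u$ and $\beta>1$. At order one, the cost is even in $(B_K,C_K)$, and it is independent of $A_K$ when $B_K=C_K=0$. So $(A_K,B_K,C_K)=(-1,0,0)$ is stationary. Its cost is positive, whereas $(-1,1,1)$ has cost zero. Such saddles are familiar from LQG [8].

### 4.2 The order threshold is sharp

**Proposition 1.** *Let $\ell\ge0$, $1\le q<n-\ell$ and $\kappa>1$. There are a finite $\beta$ and a plant with these values of $n$ and $\ell$, with $R_2\succ0$, $W\succ0$ and $z_2=z_\infty$, for which the following holds. Some local minimizer on $\mathcal K_{\beta,q}$ costs more than $\kappa$ times as much as another policy in $\mathcal K_{\beta,q}$.*

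The construction is in Appendix B.1.

### 4.3 Existence of optimal policies

Since the feasible set is open, attainment of $J^*$ needs a separate argument.

**Assumption 2.** $W\succ0$, $Q_2\succ0$, $B_wD_w^\top=0$, and $C_i^\top D_i=0$ for $i\in\{2,\infty\}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and some policy is feasible at level $\beta$. Then a globally optimal policy exists at order $n-\ell$, and hence at every order $q\ge n-\ell$.*

The proof is in Appendix B.2. Together with Corollary 1, it shows that the problem in [1] has *exactly one stationary point for every feasible $\beta$* when $Q_2\succ0$. This hypothesis cannot be weakened to detectability: in [1, Example 3], $A=-1$, $Q_2=0$, and no stationary point exists at $\beta=1$.

## 5 Analysis via Invariant Subspaces

### 5.1 Observable stationary policies

For a feasible policy, define
$$\mathcal R=\operatorname{im}X,\qquad\mathcal V=\mathcal R\cap\ker(S^\top\Gamma),\qquad\mathcal G=\operatorname{im}(\Gamma S).$$

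**Lemma 5.** *The following hold.*

1. *$\mathcal R$ is invariant under $\mathcal A$ and $\tilde{\mathcal A}$, and it contains $\operatorname{im}\mathcal B$ and $\operatorname{im}F$.*
2. *If $(C_K,A_K)$ is observable, then $S^\top\Gamma S\succ0$.*
3. *If $\mathsf K$ is stationary and $E\mathcal V=\{0\}$, then $\mathbf H_{\mathsf K}\equiv0$.*

**Proof.** (1) Let $Xr=0$. From $r^\top\operatorname{Ric}(X)r=0$ we get $\mathcal B^\top r=0$. Then $\operatorname{Ric}(X)r=0$ gives $X\mathcal A^\top r=0$. Thus $\mathcal R$ is $\mathcal A$-invariant and contains $\operatorname{im}\mathcal B$. The other claims follow from the definitions of $L$ and $F$.

For the remaining parts, put $\mathsf K_\xi=\begin{bmatrix}C_K\\A_K\end{bmatrix}$. Direct multiplication gives
$$\tilde{\mathcal A}S=\tilde B\mathsf K_\xi,\qquad\mathcal C_2S=\hat D_2\mathsf K_\xi=D_2C_K.\tag{8}$$

(2) Let $\Gamma S\eta=0$. By (6), $\mathcal C_2S\eta=0$ and $\Gamma\tilde{\mathcal A}S\eta=0$. Assumption 1 gives $C_K\eta=0$, so (8) gives $\tilde{\mathcal A}S\eta=SA_K\eta$. Hence $\ker(\Gamma S)$ is an $A_K$-invariant subspace of $\ker C_K$, and it is trivial by observability.

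(3) Multiplying (6) by $S^\top$ and using (8) yields
$$S^\top\Gamma\tilde{\mathcal A}=-\mathsf K_\xi^\top E.$$
Therefore $E\mathcal V=\{0\}$ makes $\mathcal V$ invariant under $\tilde{\mathcal A}$. By (7) and part 1, $\operatorname{im}F\subseteq\mathcal V$. Thus $E\tilde{\mathcal A}^kF=0$ for all $k\ge0$. ∎

The next lemma is the only place where the order bound enters.

**Lemma 6.** *Let $q\ge n-\ell$, and let $\mathsf K$ be stationary with $(C_K,A_K)$ observable. Then $\mathbf H_{\mathsf K}\equiv0$, or there is $\eta\ne0$ such that*
$$r:=\Gamma S\eta\in\mathcal M\cap\ker X.\tag{9}$$
*In the second case $S^\top r\ne0$, so $\mathsf K$ is degenerate.*

**Proof.** By Lemma 5(2), $\dim\mathcal G=q$. Since $S^\top\Gamma$ consists of rows of $E$, (7) gives
$$\gamma^\top X\mu=0\qquad\text{for all }\gamma\in\mathcal G,\ \mu\in\mathcal M.\tag{10}$$
If $r=\Gamma S\eta$ is a nonzero element of $\mathcal G\cap\mathcal M$, then (10) gives $Xr=0$. Also $S^\top r=S^\top\Gamma S\eta\neq0$. This is the second case.

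Otherwise $\dim(\mathcal M+\mathcal G)=\ell+2q\ge n+q$, so $\mathcal M+\mathcal G=\mathbb R^{n+q}$. Write any $v\in\mathcal V$ as $X(\mu+\gamma)$ with $\mu\in\mathcal M$ and $\gamma\in\mathcal G$. Since $v\perp\mathcal G$, (10) gives $0=\gamma^\top v=\gamma^\top X\gamma$. Hence $v=X\mu$, and $Ev=0$ by (7). Lemma 5(3) now applies. ∎

### 5.2 Unobservable policies

**Lemma 7.** *Let*
$$\mathsf K=\begin{bmatrix}\mathsf K_o&0\\N&A_u\end{bmatrix}$$
*be feasible and persistently stationary, where $A_u$ is $k\times k$ with $k\ge1$. Then $\mathbf H_{\mathsf K_o}\equiv0$. Consequently, at any order, a persistently stationary policy with $(C_K,A_K)$ unobservable is globally optimal.*

**Proof.** The policy $\mathsf K_o$ is feasible and equivalent to $\mathsf K$, and $A_u$ is Hurwitz. Mark the matrices associated with $\mathsf K_o$ by the subscript $o$. Then
$$\mathcal A=\begin{bmatrix}\mathcal A_o&0\\N\hat C_o&A_u\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}\mathcal B_o\\N\hat D_{w,o}\end{bmatrix},\qquad\mathcal C_i=[\mathcal C_{i,o}\ \ 0].$$
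The matrix $\tilde{\mathcal A}$ is block lower triangular, so the leading block of $X$ is the stabilizing solution $X_o$. It follows that $\Gamma=\operatorname{diag}(\Gamma_o,0)$ and $E=\operatorname{diag}(E_o,0)$. By (2), the upper right block $Y$ of $X$ solves
$$\tilde{\mathcal A}_oY+YA_u^\top+F_oN^\top=0.$$
Since $\operatorname{im}S\subseteq\mathcal M$, (7) gives $E_oY=0$. With $h(t)=E_oe^{\tilde{\mathcal A}_ot}F_o$, this says
$$\int_0^\infty h(t)N^\top e^{A_u^\top t}\,dt=0.$$

Replace $N$ by a nearby $N'$, and $A_u$ by $A_u-\tau I$ with small $\tau\ge0$. The new policy is equivalent to $\mathsf K$, hence stationary. Therefore
$$\int_0^\infty e^{-\tau t}h(t)N'^\top e^{A_u^\top t}\,dt=0$$
for all small $\tau\geq 0$ and, by linearity, for all $N'$. A rational Laplace transform that vanishes on an interval is zero. Thus $h(t)N'^\top=0$ for all $t$ and $N'$, so $h\equiv0$.

Every unobservable policy takes the stated form after a change of controller coordinates. Such a change is a linear automorphism of $\mathcal P_q$ that preserves $\mathbf T_u$, so it preserves persistent stationarity. Lemma 4 gives the last claim. ∎

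### 5.3 Policies with a redundant signal

It remains to treat (9). There the signal $r^\top(x,\xi)$ is available to the policy and vanishes in closed loop. Feeding it back changes $\Gamma$ but leaves the cost fixed, and we use this freedom.

**Lemma 8.** *If $q\ge n-\ell$, every persistently stationary policy is globally optimal.*

**Proof.** Let $\mathcal U\subseteq\mathcal K_{\beta,q}$ be an open neighborhood of $\mathsf K$ in which all policies equivalent to $\mathsf K$ are stationary. Each of them is persistently stationary and has the same cost as $\mathsf K$. By Lemma 7, we may assume that all of them are observable.

**Step 1: A family of equivalent policies.** Let
$$\mathcal F=\{\mathsf K+\Delta:\ \Delta\hat D_w=0,\ \Delta\hat CX=0\}.$$
Along $\mathcal F$, the matrix $\mathcal B$ is constant, and so are the restrictions to $\mathcal R$ of $\mathcal A$, $\mathcal C_i$ and the map $(x,\xi)\mapsto u$. By Lemma 5(1), all members of $\mathcal F\cap\mathcal U$ are equivalent.

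The same $X$ solves their Riccati equations, with the same $L$ and $\tilde B$, and $\tilde{\mathcal A}$ becomes $\tilde{\mathcal A}+\tilde B\Delta\hat C$. Shrink $\mathcal U$ so that this matrix is Hurwitz. Then $X$ is the stabilizing solution throughout $\mathcal F\cap\mathcal U$.

Choose a member of $\mathcal F\cap\mathcal U$ at which $S^\top\Gamma X$ has maximal rank, and rename it $\mathsf K$. It suffices to prove $\mathbf H_{\mathsf K}\equiv0$. By Lemma 6, we may assume that (9) holds. Put $a=S\eta$. Then $r=\Gamma a\neq0$, and $r=\hat C^\top\nu$ for some $\nu$ with $\hat D_w^\top\nu=0$.

**Step 2: A consequence of maximal rank.** For any $g\in\mathbb R^{m+q}$, the line $\mathsf K+\theta g\nu^\top$ lies in $\mathcal F$. Differentiating (6) at $\theta=0$ gives
$$\dot\Gamma=\int_0^\infty e^{\tilde{\mathcal A}^\top t}\,(rg^\top E+E^\top gr^\top)\,e^{\tilde{\mathcal A}t}\,dt.\tag{11}$$
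Set $M(\theta)=S^\top\Gamma(\theta)X$, and take $v=X\zeta\in\mathcal V$. Then $\eta^\top M(0)=r^\top X=0$ and $M(0)\zeta=0$.

Let $k=\operatorname{rank}M(0)$, and choose $P_1,P_2$ with $P_1^\top M(0)P_2=I_k$. For small $\theta$, maximality of the rank gives
$$0=\det\big([P_1\ \ \eta]^\top M(\theta)[P_2\ \ \zeta]\big)=\theta\,\eta^\top\dot M(0)\zeta+o(\theta).$$
Hence $a^\top\dot\Gamma v=0$. Since $e^{\tilde{\mathcal A}t}v\in\mathcal R$ and $r\perp\mathcal R$, the second term of (11) contributes nothing. We obtain $g^\top E\Phi v=0$, where
$$\Phi=\int_0^\infty\phi(t)e^{\tilde{\mathcal A}t}\,dt,\qquad\phi(t)=a^\top\Gamma e^{\tilde{\mathcal A}t}a.$$
The vector $g$ is arbitrary, and $\Phi\mathcal R\subseteq\mathcal R$. Therefore
$$\Phi\mathcal V\subseteq\mathcal R\cap\ker E\subseteq\mathcal V.\tag{12}$$

**Step 3: $\Phi$ is invertible.** Its eigenvalues are $\hat\phi(-\lambda)$, where $\lambda$ ranges over the eigenvalues of $\tilde{\mathcal A}$ and $\hat\phi(s)=a^\top\Gamma(sI-\tilde{\mathcal A})^{-1}a$. Let $\operatorname{Re}s>0$ and $b=(sI-\tilde{\mathcal A})^{-1}a$. By (6),
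$$2\operatorname{Re}\hat\phi(s)=2(\operatorname{Re}s)\,b^*\Gamma b+\|\mathcal C_2b\|^2.$$
If this were zero, then $\Gamma b=0$ and $\mathcal C_2b=0$, so $\Gamma\tilde{\mathcal A}b=0$ by (6). That would give $r=\Gamma(sI-\tilde{\mathcal A})b=0$, a contradiction. Thus $\hat\phi$ has no zeros in the open right half-plane, and $\Phi$ is invertible.

Comparing dimensions in (12) gives $\mathcal V=\mathcal R\cap\ker E$. Lemmas 5(3) and 4 complete the proof. ∎

### 5.4 Proof of Theorem 1

The implication (a)⇒(b) is immediate. If $\mathsf K$ is a local minimizer, nearby equivalent policies have the same cost and are also local minimizers. This proves (b)⇒(c), at any order. Lemma 8 gives (c)⇒(a), and Lemma 4 gives (d)⇒(a).

For (a)⇒(d), append a decoupled stable state. The policy $\operatorname{diag}(\mathsf K,-1)$ is globally optimal, hence persistently stationary. Lemma 7 then gives $\mathbf H_{\mathsf K}\equiv0$.

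Clearly (b) implies (e). For a non-degenerate policy, (e) implies (d) by Lemma 6. The final assertion follows from (d) and Lemma 4. ∎

## 6 Conclusions

The mixed $\mathcal H_2/\mathcal H_\infty$ landscape has no spurious local minima once the policy has as many states as there are state directions not measured exactly. With fewer states, this guarantee fails. Under Assumption 2, the same order also suffices to attain the optimum at every feasible level.

These results concern the upper bound $J_{\rm mix}$, as in [1], rather than the exact $\mathcal H_2$ cost under an $\mathcal H_\infty$ constraint. They give no convergence rate. A quantitative version of (c)⇒(a) would be a natural step toward one.

## Appendix A. Proof of Lemma 4

Let $\mathsf K'$ be feasible, of any order, with transfer matrix $\mathbf K'$ and closed-loop maps $\mathbf T_i'$ and $\mathbf T_u'$. Matrices without a prime belong to $\mathsf K$. Write $\mathbf R_0=(sI-\mathcal A)^{-1}$ and $\mathbf R=(sI-\tilde{\mathcal A})^{-1}$.

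**Step 1: Youla parameter.** Consider the controller $u=\mathbf K'y$, $\dot\xi=B_Ky-\xi$ as a map from $(y,\xi)$ to $(u,\dot\xi)$. It internally stabilizes the augmented plant $(\hat A,\hat B,\hat C)$ and produces the maps $\mathbf T_i'$.

Write this controller as $\mathsf K+\boldsymbol\Delta(s)$. Since $\mathsf K$ is a constant matrix, $\boldsymbol\Delta$ internally stabilizes $(\mathcal A,\hat B,\hat C)$. Hence $\mathbf Q=\boldsymbol\Delta(I-\hat C\mathbf R_0\hat B\boldsymbol\Delta)^{-1}$ is stable and proper, and
$$\mathbf T_i'=\mathbf T_i+(\hat D_i+\mathcal C_i\mathbf R_0\hat B)\,\mathbf Q\,\mathbf G_y,\qquad\mathbf G_y=\hat D_w+\hat C\mathbf R_0\mathcal B.$$
Split $\mathbf Q=Q_0+\mathbf Q_1$ with $\mathbf Q_1\in\mathcal{RH}_2$. The constant term is
$$Q_0=\begin{bmatrix}D_{K'}-D_K&-C_K\\0&-I-A_K\end{bmatrix}.$$
It satisfies $Q_0\hat D_w=0$, so $\mathbf Q\mathbf G_y\in\mathcal{RH}_2$.

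**Step 2: A quadratic lower bound.** Use $\mathbf V_{\mathsf K}$ as a trial function in (4) for $\mathsf K'$. By (5),
$$\mathbf T_2'+\mathbf V_{\mathsf K}\mathbf T_\infty'=\tilde{\mathbf T}+\tilde{\mathbf G}\mathbf Q\mathbf G_y,\qquad\tilde{\mathbf T}=\mathcal C_2\mathbf R\mathcal B,\qquad\tilde{\mathbf G}=\hat D_2+\mathcal C_2\mathbf R\tilde B.$$
Consequently,
$$J_{\rm mix}(\mathsf K')\ge J_{\rm mix}(\mathsf K)+2\langle\tilde{\mathbf T},\tilde{\mathbf G}\mathbf Q\mathbf G_y\rangle_2+\|\tilde{\mathbf G}\mathbf Q\mathbf G_y\|_2^2.\tag{13}$$

**Step 3: The cross term.** Equations (6) and (2) give, respectively,
$$\tilde{\mathbf G}^\sim\tilde{\mathbf T}=E\mathbf R\mathcal B+\tilde B^\top\mathbf R^\sim\Gamma\mathcal B,\qquad E\mathbf R\mathcal B\,\mathbf G_y^\sim=\mathbf H_{\mathsf K}+EX\mathbf R_0^\sim\hat C^\top.$$
In each identity, the last term is antistable and strictly proper, hence orthogonal to $\mathcal{RH}_2$. The inner product in (13) therefore equals
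$$\langle\mathbf H_{\mathsf K},\mathbf Q_1\rangle_2+\langle E\mathbf R\mathcal B,\,Q_0\hat C\mathbf R_0\mathcal B\rangle_2.$$
By (2), $X=\int_0^\infty e^{\tilde{\mathcal A}t}\mathcal B\mathcal B^\top e^{\mathcal A^\top t}dt$. So the second summand is $\langle EX\hat C^\top,Q_0\rangle=\langle EF,Q_0\rangle$. Both summands vanish if $\mathbf H_{\mathsf K}\equiv0$, and (13) proves global optimality.

**Step 4: Uniqueness.** If $\mathsf K'$ is also optimal, (13) forces $\tilde{\mathbf G}\mathbf Q\mathbf G_y=0$. With $\mathbf P_i=D_i+C_i(sI-A)^{-1}B$, this reads
$$(\mathbf P_2+\mathbf V_{\mathsf K}\mathbf P_\infty)(\mathbf T_u'-\mathbf T_u)=0.$$
The first factor equals $D_2$ at infinity, so it has full column rank as a rational matrix. Thus $\mathbf T_u'=\mathbf T_u$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Proposition 1

Fix $\alpha>4\kappa$. With $x_a\in\mathbb R^q$, $x_b\in\mathbb R$ and $x_c\in\mathbb R^{n-q-1}$, take
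$$\dot x_a=-x_a+w_a,\qquad\dot x_b=-\alpha x_b+\tfrac\alpha2w_b,\qquad\dot x_c=-x_c+w_c,$$
$$z_2=z_\infty=(x_a,x_b)-u.$$
Let $y$ consist of $w_a$, $w_b$ and the first $\ell$ entries of $x_c$.

By (4), deleting disturbance inputs cannot increase the cost. Let $J^0$ be the cost with $w_c$ deleted. Then $J_{\rm mix}\ge J^0$, with equality for policies that ignore $x_c$.

Write the columns of $B_K$ acting on $(w_a,w_b)$ as $[B_a\ \ b]$, and write $C_K=\begin{bmatrix}C_a\\c^\top\end{bmatrix}$. The function $J^0$ depends only on
$$\mathbf T=\operatorname{diag}\big(\tfrac1{s+1}I_q,\ \mathbf g\big)-C_K(sI-A_K)^{-1}[B_a\ \ b],\qquad\mathbf g=\frac{\alpha/2}{s+\alpha}.$$
Let $\mathsf K_0$ have $A_K=-I$, $B_a=C_a=I$, and all other entries zero. Its response is $\operatorname{diag}(0,\mathbf g)$. At $\beta^{-2}=0$, varying only $(b,c)$ gives
$$J^0=\frac\alpha8+\frac{\|b\|^2+\|c\|^2}2-\frac\alpha{\alpha+1}c^\top b+\frac{(c^\top b)^2}2.$$
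The Hessian in $(b,c)$ at the origin is positive definite. By analyticity, it remains so for large $\beta$ and policies near $\mathsf K_0$.

The sign change $(b,c)\mapsto(-b,-c)$ conjugates $\mathbf T$ by $\operatorname{diag}(I,-1)$, so it preserves $J^0$ by (4). Hence, near $\mathsf K_0$, setting $b=c=0$ does not increase $J^0$. Deleting $w_a$ afterwards does not increase it either, and leaves the response $\operatorname{diag}(0,\mathbf g)$. Thus $\mathsf K_0$ is a local minimizer of $J_{\rm mix}$ for all large $\beta$.

As $\beta\to\infty$, its cost tends to $\alpha/8$. The order-$q$ policy realizing $\operatorname{diag}(0,\frac1{s+1}I_{q-1},\mathbf g)$ is feasible for $\beta>1$, and its cost tends to $1/2$. The ratio tends to $\alpha/4>\kappa$. ∎

### B.2 Proof of Theorem 2

We first treat state feedback with possibly singular $W$, and then reduce to that case. Define
$$\Psi_{A,W}(X,Y)=AX+BY+(AX+BY)^\top+\beta^{-2}(XQ_\infty X+Y^\top R_\infty Y)+W.$$

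**Lemma 9.** *Consider static state feedback with $Q_2,R_2\succ0$, $C_i^\top D_i=0$ and any $W\succeq0$. If some gain is feasible, then some gain is globally optimal.*

**Proof.** Write $\Psi=\Psi_{A,W}$ and $f(X,Y)=\operatorname{tr}(Q_2X)+\operatorname{tr}(R_2YX^{-1}Y^\top)$. By Lemma 1, there are $X_0\succ0$, $Y_0$ and $\delta>0$ with $\Psi(X_0,Y_0)\preceq-2\delta I$. For $0<\epsilon\le\delta$, consider the convex program
$$\min f(X,Y)\quad\text{subject to}\quad X\succ0,\quad\Psi(X,Y)+\epsilon I\preceq0.$$
On a feasible sublevel set, $X$ is bounded and $Y^\top Y\preceq cX$ for a constant $c$. At a limit point, $Xa=0$ therefore implies $Ya=0$. Then $0\ge a^\top(\Psi+\epsilon I)a\ge\epsilon\|a\|^2$, so $a=0$. The sublevel sets are thus compact, and a minimizer $(X,Y)$ exists.

Slater's condition gives a multiplier $\Gamma\succeq0$ such that $(X,Y)$ minimizes $f+\langle\Gamma,\Psi+\epsilon I\rangle$ over $X\succ0$ and all $Y$, with $\langle\Gamma,\Psi(X,Y)+\epsilon I\rangle=0$. Comparison with $(X_0,Y_0)$ yields
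$$f(X,Y)+\delta\operatorname{tr}\Gamma\le f(X_0,Y_0).\tag{14}$$
Put $K=YX^{-1}$ and $\tilde A=A+BK+\beta^{-2}X(Q_\infty+K^\top R_\infty K)$. Differentiate the Lagrangian in $Y$, and then in $X$ with $K$ fixed:
$$R_2K+\beta^{-2}R_\infty KX\Gamma+B^\top\Gamma=0,\qquad\tilde A^\top\Gamma+\Gamma\tilde A+Q_2+K^\top R_2K=0.\tag{15}$$
Since $Q_2\succ0$, the second equation forces $\Gamma\succ0$. Complementarity then gives $\Psi(X,KX)+\epsilon I=0$.

By (14), $X$ and $\Gamma$ converge along some sequence $\epsilon\to0$. For all $X,\Gamma\succeq0$, the linear map
$$K\mapsto K+\beta^{-2}R_2^{-1}R_\infty KX\Gamma$$
is invertible, because $R_2^{-1}R_\infty$ and $X\Gamma$ have nonnegative real eigenvalues. So $K$ converges too. The limit satisfies (15) and $\Psi(X,KX)=0$, with $X,\Gamma\succeq0$.

The second equation in (15) makes $\tilde A$ Hurwitz, so $K$ is feasible by Lemma 1. The first says $E=0$, so $K$ is globally optimal by Lemma 4. ∎

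Now consider the plant of Theorem 2. Change coordinates in $x$ and $y$, and discard identically zero outputs, so that
$$W=I,\quad x=(x_a,x_b)\in\mathbb R^\ell\times\mathbb R^{n-\ell},\quad y=(x_a,y_v),\quad y_v=C_vx+D_vw,\quad D_vD_v^\top=I.$$
Partition $A$ accordingly, and put
$$U=\begin{bmatrix}0\\I_{n-\ell}\end{bmatrix},\qquad C_f=\begin{bmatrix}A_{ab}\\C_vU\end{bmatrix},\qquad\Theta=\beta^{-2}U^\top Q_\infty U-C_f^\top C_f.$$

**Step 1: The filter equation.** Take any feasible policy and any $X'\succ0$ with $\operatorname{Ric}(X')\prec0$. Let $P_a$, $P\succ0$ and $P_\xi$ be the three blocks in the $x_b$ column of $(X')^{-1}$. Let $B_{K,v}$ be the part of $B_K$ acting on $y_v$, and set $N=\begin{bmatrix}P_a\\B_{K,v}^\top P_\xi\end{bmatrix}$.

Since $D_K$ acts only on $x_a$, the $(x_b,x_b)$ block of $(X')^{-1}\operatorname{Ric}(X')(X')^{-1}$ is
$$PA_{bb}+A_{bb}^\top P+P^2+\Theta+(N+C_f)^\top(N+C_f)\prec0.$$
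In particular, $PA_{bb}+A_{bb}^\top P+P^2+\Theta\prec0$.

We use the Riccati comparison theorem [14, Theorem 13.11]. If this strict inequality has a symmetric solution, then the corresponding equation has a symmetric solution $P_+$ with $-(A_{bb}+P_+)$ Hurwitz. Moreover, $P_+\succ P$ for every solution $P$ of the inequality.

Thus $P_+\succ0$, and $Z_b=P_+^{-1}$ satisfies
$$A_{bb}Z_b+Z_bA_{bb}^\top+Z_b\Theta Z_b+I=0.\tag{16}$$
By (16), $A_{bb}+Z_b\Theta=-Z_b(A_{bb}+P_+)^\top Z_b^{-1}$, which is Hurwitz. Define
$$Z=UZ_bU^\top,\qquad\bar A=A+\beta^{-2}ZQ_\infty,\qquad\bar B_w=\begin{bmatrix}[\,I_\ell\ \ 0\,]\\Z_bC_f^\top\end{bmatrix},\qquad\bar W=\bar B_w\bar B_w^\top.$$
Equation (16) gives $\bar W=AZ+ZA^\top+\beta^{-2}ZQ_\infty Z+I$. Hence
$$\Psi_{A,I}(Z+\bar X,Y)=\Psi_{\bar A,\bar W}(\bar X,Y).\tag{17}$$
Let $\bar J$ be the state-feedback mixed cost for $(\bar A,B,\bar B_w)$ with the original weights. This auxiliary problem does not depend on the chosen policy.

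**Step 2: A lower bound.** Let $\Lambda$ be the map $(x,\xi)\mapsto(x,u)$ of the policy in Step 1, and write
$$\Lambda X'\Lambda^\top=\begin{bmatrix}X_{11}&Y^\top\\Y&\Upsilon\end{bmatrix}.$$
The inequality $P_+\succ P$ is equivalent, by a Schur complement, to $X'\succ\operatorname{diag}(Z,0)$. Since $D_KCU=0$, it follows that
$$\bar X:=X_{11}-Z\succ0,\qquad\Upsilon\succeq Y\bar X^{-1}Y^\top.$$
The $(x,x)$ block of $\operatorname{Ric}(X')\prec0$ is $\Psi_{A,I}(X_{11},Y)\prec0$. By (17), the gain $Y\bar X^{-1}$ is feasible for the auxiliary problem. By (3),
$$\operatorname{tr}(\mathcal C_2X'\mathcal C_2^\top)=\operatorname{tr}(Q_2X_{11})+\operatorname{tr}(R_2\Upsilon)\ge\operatorname{tr}(Q_2Z)+\bar J(Y\bar X^{-1}).$$
Lemma 9 supplies a minimizer $\bar K$ of $\bar J$. Taking the infimum over $X'$ and over all policies gives
$$J^*\ge\operatorname{tr}(Q_2Z)+\bar J(\bar K).\tag{18}$$

**Step 3: A policy attaining the bound.** With $T=[-Z_bA_{ab}^\top\ \ I]$, define a policy of order $n-\ell$ by
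$$\hat x=(x_a,\ \xi+Z_bA_{ab}^\top x_a),\qquad u=\bar K\hat x,$$
$$\dot\xi=T(\bar A+B\bar K)\hat x+Z_bU^\top C_v^\top(y_v-C_v\hat x).$$
Put $e=x_b-\hat x_b$, so that $x=\hat x+Ue$. Let $w_1=((B_ww)_a,D_vw)$ and $w_2=(B_ww)_b$. By Assumption 2 and our normalization, the matrix of the map $w\mapsto(w_1,w_2)$ has orthonormal rows. In the coordinates $(\hat x,e)$, the closed loop is
$$\dot{\hat x}=(\bar A+B\bar K)\hat x+\bar B_w(C_fe+w_1),$$
$$\dot e=-\beta^{-2}Z_bU^\top Q_\infty\hat x+A_{bb}e+w_2-Z_bC_f^\top(C_fe+w_1).$$
Let $X_*$ be the stabilizing solution for $\bar K$ in the auxiliary problem. We check that $\operatorname{diag}(X_*,Z_b)$ solves the closed-loop Riccati equation. The first diagonal block is the auxiliary Riccati equation, and the second is (16). The off-diagonal block is
$$\bar B_wC_fZ_b-\beta^{-2}X_*Q_\infty UZ_b+\beta^{-2}X_*Q_\infty UZ_b-\bar B_wC_fZ_b=0.$$
The associated matrix $\tilde{\mathcal A}$ is block upper triangular, with Hurwitz diagonal blocks
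$$\bar A+B\bar K+\beta^{-2}X_*(Q_\infty+\bar K^\top R_\infty\bar K)\qquad\text{and}\qquad A_{bb}+Z_b\Theta.$$
By Lemma 1, the policy is feasible. Its cost is $\bar J(\bar K)+\operatorname{tr}(Q_2Z)$, so it is globally optimal by (18). Appending decoupled stable states gives an optimal policy of every higher order. ∎
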